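\documentclass[a4paper,11pt]{article}

\usepackage{amstext, amsmath, amssymb}
\usepackage[a4paper, left=2.5cm, right=2.5cm, top=2.2cm, bottom=2.2cm]{geometry}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}

\title{Bias Reduced Tail Estimation without\\ Second Order Regular Variation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Bias reduction for the extreme value index $\xi$ usually presupposes that the normalized deviation of the tail from the generalized Pareto form converges. Given this convergence and a consistent estimator of the limit, Beirlant et al.\ (2018) obtained for $\xi>-1/2$ a centred normal limit at rate $k^{-1/2}$, for numbers $k$ of extremes at which the deviation is $O(k^{-1/2})$.

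Here the convergence assumption is dropped. We require that the size of the deviation decreases between two power rates, and that the normalized deviation is relatively compact and non-degenerate. Its limit points are unknown and are learnt from lower thresholds. For every real $\xi$ and the same range of $k$ we obtain confidence regions of diameter $O_p(k^{-1/2})$ without a bound on the bias. Whether the bias can be removed depends on an exponent $\kappa$, which measures how closely two limit points can imitate a change of $\xi$. If $\kappa<1/2$, as in the setting of Beirlant et al., then for any prescribed $\alpha$ our estimator has error $o(k^{-1/2})$ with limiting probability at least $1-\alpha$. If $\kappa>1/2$, the tail is smooth and $\xi>-1/2$, then no estimator removes the bias for all tails built from the same limit points. The results are pointwise in the distribution, and the case $\kappa=1/2$ is left open.
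\end{abstract}

\section{Introduction}

Let $X_{1,n}\le\dots\le X_{n,n}$ be the order statistics of an independent sample from a distribution $F$ with quantile function $Q$, and put $U(t)=Q(1-1/t)$. The peaks over threshold (POT) method is justified when, for some positive function $a$,
\begin{equation}
\frac{U(tx)-U(t)}{a(t)}\to h_\xi(x):=\frac{x^\xi-1}{\xi},\qquad t\to\infty,
\label{first}
\end{equation}
with $h_0=\log$. The excesses over $X_{n-k,n}$ then approximately follow a generalized Pareto distribution (GPD) with extreme value index $\xi$. The usual estimators of $\xi$ have a standard deviation of order $k^{-1/2}$, and a bias of the order of the error in \eqref{first} at $t=n/k$.

For $\xi>0$ this bias was modelled and removed by Feuerverger and Hall (1999), Caeiro et al.\ (2005) and Beirlant et al.\ (2009), among others. Beirlant et al.\ (2018) carried the last approach over to $\xi>-1/2$. They fit a GPD perturbed by a term $\delta B_\eta$, with a free amplitude $\delta$ and a bias function $B_\eta$, and they assume a uniform version of
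\begin{equation}
\frac{1}{A(t)}\left\{\frac{U(tx)-U(t)}{a(t)}-h_\xi(x)\right\}\to x^\xi B_\eta(1/x),
\label{second}
\end{equation}
where $|A|$ is regularly varying with index $\rho<0$. Suppose that $\sqrt k A(n/k)\to\lambda\in\RR$ and that a consistent estimator of $B_\eta$ is supplied. Their Theorem~1 then states that the estimators of shape and scale are asymptotically normal with mean zero. For $\xi$ the asymptotic variance is $(1+\xi)^2(1-\rho)^2/(\rho^2k)$, and there is a parallel statement for Pareto-type tails.

The gain over the classical estimators is that the limit does not involve $\lambda$. In particular the estimator $T_{n,k}$ of $\xi$ satisfies
\begin{equation}
\liminf_{n\to\infty}\PP\left(\sqrt k\,|T_{n,k}-\xi|\le K\right)>2/3
\label{free}
\end{equation}
with one constant $K$ for all $\lambda$, however large. We take this as the minimal meaning of removing the bias.

One aim of Beirlant et al.\ (2018) was to weaken second order regular variation, by estimating $B_\eta$ non-parametrically from a larger number $k_*$ of top observations. Their theorem does not reach that far. By de Haan and Stadtm\"uller (1996), the existence of the limit in \eqref{second} already forces it to be a linear combination of $h_\xi$ and $h_{\xi+\rho}$. A second order term that oscillates, or whose rate of decay drifts, is excluded.

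Second order regular variation also underlies the corrections of Cai et al.\ (2013), Troop et al.\ (2021), Henriques-Rodrigues et al.\ (2026) and Liang and Nolde (2026). The confidence sets of Zhou (2026) are uniformly valid and allow $\lambda$ to diverge, but they require a leading term of power form. Without such a form, the results we know of bound the bias and do not remove it. Hall and Welsh (1984) and Drees (2001) give minimax results under an envelope, Carpentier and Kim (2014) give adaptive intervals when a bound on the envelope constant is known, and Boucheron and Thomas (2015) study adaptive Hill estimation.

In this paper we replace the convergence in \eqref{second} by relative compactness, under the conditions $(\cC)$ below, and we assume no estimator of the bias function. For every real $\xi$, Theorem~1 gives confidence regions of diameter $O_p(k^{-1/2})$ for shape and scale. If the resonance exponent $\kappa$ of the tail is below $1/2$, it also gives a single estimator that satisfies \eqref{free} for \emph{every} $K>0$, at any prescribed level in place of $2/3$. Under \eqref{second} one has $\kappa=0$, and the same is true of many second order terms that are neither regularly varying nor periodic in any sense. Theorem~2 shows that, for smooth tails with $\xi>-1/2$, the value $1/2$ is the exact threshold.

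The method draws on several earlier ideas. Taking the bias function from a level $k_*$ and refitting its amplitude is the proposal of Beirlant et al.\ (2018). Searching a record for a stretch that resembles the present one is the method of analogues of Lorenz (1969). Stopping at the last non-empty confidence set goes back to Lepski (1990) and Goldenshluger and Nemirovski (1997). Our non-degeneracy assumption is akin to the self-similarity conditions of Picard and Tribouley (2000) and Carpentier and Kim (2014). The lower bound combines a two-point perturbation, as in Hall and Welsh (1984), with the classical gliding hump argument.

Section~2 describes the model and the estimation method, and Section~3 states the asymptotic results. Section~4 computes $\kappa$ for several classes of tails. The two theorems are proved in the Appendix.

\section{Extended GPD models without a second order limit}

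We work with log-spacings on a logarithmic scale. Put $u(s)=U(e^s)$. For an interval $J=[y,y']$ with $y<y'$, and $\theta=(\gamma,\mu)\in\RR^2$, let
\[
\Lambda_\theta(J)=\mu+\log\int_Je^{\gamma z}\,dz .
\]
Given $\xi\in\RR$ and $c>0$, the deviation of the tail from a GPD is measured by
\[
R(J)=\log\{u(y')-u(y)\}-\Lambda_{(\xi,\log c)}(J).
\]
Intervals are identified with their pairs of endpoints. For $2\le M\le\infty$, let $\cJ_M$ be the set of intervals in $[-M,0]$ with length between 1 and 2.

\vspace{0.2cm}\noindent
{\bf Model $(\cC)$.} There are $\xi\in\RR$, $c>0$ and a positive function $d$ with the following properties.
\begin{itemize}
\item[$(\cC_1)$] For some $C\ge1$ and $\rho_1\le\rho_2<0$,
\[
C^{-1}e^{\rho_1v}\le d(s+v)/d(s)\le Ce^{\rho_2v},\qquad s,v\ge0 .
\]
\item[$(\cC_2)$] Every sequence $s_n\to\infty$ has a subsequence along which $J\mapsto R(s_n+J)/d(s_n)$ converges locally uniformly to a finite continuous function.
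\item[$(\cC_3)$] None of these limits vanishes on all of $\cJ_\infty$.
\end{itemize}
The non-negative multiples of these limits are called the \emph{profiles} of $F$. The statistician knows neither the profiles, nor $d$, nor any of the constants. Model $(\cC)$ implies \eqref{first} with $a(t)=ct^\xi$, and $d(\log t)$ plays the role of $|A(t)|$.

Write $L=\log(n/k)$. A sequence $k=k_n$ is \emph{admissible} if
\[
k\to\infty,\qquad k/n\to0,\qquad \sqrt k\,d(L)=O(1).
\]
The parameter to be estimated is $\theta_n=(\xi,\log\sigma_n)$, with scale $\sigma_n=c(n/k)^\xi$.

The model is easy to check when there is a density. Suppose that for large $s$
\begin{equation}
u'(s)=c\exp\{\xi s+r(s)\}.
\label{dens}
\end{equation}
If $r(s_n+\cdot)/d(s_n)$ converges locally uniformly to a continuous $f$, then $R(s_n+\cdot)/d(s_n)$ converges to
\[
\bar f(J)=\int_Jf(z)e^{\xi z}\,dz\Big/\int_Je^{\xi z}\,dz .
\]
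Differentiation in the left endpoint shows that $\bar f=0$ on $\cJ_\infty$ only if $f=0$ on $(-\infty,-1]$. For instance, suppose that the von Mises function $A(t)=tU''(t)/U'(t)+1-\xi$ has constant sign and that $d(s)=|A(e^s)|$ satisfies $(\cC_1)$. Then \eqref{dens} holds with $r(s)=-\int_s^\infty A(e^v)\,dv$. Both $|r|$ and $|r'|$ are of exact order $d$, so $(\cC)$ follows from the Arzel\`a--Ascoli theorem.

\vspace{0.2cm}\noindent
{\bf Resonance.} For $h\in\RR^2$ put $\ell_h(y)=h_1y+h_2$. The derivative of $\Lambda_\theta$ at $\theta_n$ in the direction $h$ is $\bar\ell_h$. So a change of profile can be mistaken for a change of parameter when two profiles differ by nearly $\bar\ell_h$. We say that profiles $g_1,g_2$ \emph{resonate at rate $\beta>0$ with offset $h\neq0$} if
\begin{equation}
g_1(J)-g_2(J)-\bar\ell_h(J)=O\left(e^{\beta\max J}\right),\qquad J\in\cJ_\infty .
\label{res}
\end{equation}
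The \emph{resonance exponent} $\kappa$ is the supremum of the rates at which two profiles resonate with $h_1\ne0$. The exponent $\kappa^*\ge\kappa$ is defined in the same way with $h\ne0$. An empty supremum is 0.

\vspace{0.2cm}\noindent
{\bf Estimation.} For $-L\le y<y'\le0$ put
\[
\hat u(y)=X_{n-\lceil ke^{-y}\rceil+1,n},\qquad \hat\Lambda([y,y'])=\log\{\hat u(y')-\hat u(y)\}.
\]
Let $w(y)=(2-y)e^{y/2}$, which increases on $(-\infty,0]$, and write $w(J)=w(\max J)$. Fix $\alpha\in(0,1)$. With $W$ a standard Brownian motion, choose $z_\alpha$ such that
\[
\PP(S<z_\alpha)\ge1-\alpha,\qquad S=\sup_{t\ge1}\frac{|W(t)|}{\sqrt t\,(2+\log t)} .
\]

\noindent
{\it Algorithm} $(A_{\cC})$
\begin{enumerate}
\item[(i)] Let $\tilde\theta=(\tilde\xi,\tilde\mu)$ solve $\Lambda_\theta(J)=\hat\Lambda(J)$ for $J=[-1,0]$ and $J=[-2,-1]$. Thus $\tilde\xi=\hat\Lambda([-1,0])-\hat\Lambda([-2,-1])$ is an estimator of the type of Pickands (1975).
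\item[(ii)] Each integer $k_*>k$ supplies a candidate bias function
\[
\hat R_{k_*}(J)=(\hat\Lambda-\Lambda_{\tilde\theta})\left(J-\log(k_*/k)\right).
\]
\item[(iii)] For $M=2,3,\dots$, let $\Theta_M$ be the set of $\theta$ for which there are an integer $k_*\in[\sqrt{nk},\,ne^{-2M}]$ and an amplitude $\delta\in[0,L^{-2}]$ such that
\begin{equation}
\sqrt k\left|\hat\Lambda(J)-\Lambda_\theta(J)-\delta\hat R_{k_*}(J)\right|\le(2+|\tilde\xi|)\,z_\alpha\,w(J)\quad\mbox{for all }J\in\cJ_M .
\label{band}
\end{equation}
These sets decrease in $M$, and they are empty for $M>L/4$.
\item[(iv)] The confidence region is $\Theta_{\tilde M}$, where $\tilde M$ is the smallest $M$ with $\mathrm{diam}\,\Theta_M\le M/\sqrt k$.
\item[(v)] Let $\hat M$ be the largest $M$ with $\Theta_M\ne\emptyset$, and let $\hat\theta=(\hat\xi,\log\hat\sigma)$ be any measurably chosen point of $\Theta_{\hat M}$. If there is no such $M$, or if this point is farther than $\hat M/\sqrt k$ from $\tilde\theta$, put $\hat\theta=\tilde\theta$.
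\end{enumerate}
The empty set has diameter 0, and an inequality that involves the logarithm of a zero spacing counts as false. The definitions are immaterial on the event that $\tilde\theta$ does not exist, whose probability tends to 0.

\section{Asymptotics under model $(\cC)$}

\noindent
{\bf Theorem 1} {\it Let $F$ satisfy $(\cC)$ with $\xi\in\RR$, let $k$ be admissible, and let $\alpha\in(0,1)$.
\begin{enumerate}
\item[i.] Both $\mathrm{diam}\,\Theta_{\tilde M}$ and $|\hat\theta-\theta_n|$ are $O_p(k^{-1/2})$, and
\[
\liminf_{n\to\infty}\PP\left(\theta_n\in\Theta_{\tilde M}\right)\ge1-\alpha .
\]
\item[ii.] If $\kappa<1/2$, then for every $\epsilon>0$
\[
\liminf_{n\to\infty}\PP\left(\sqrt k\,|\hat\xi-\xi|\le\epsilon\right)\ge1-\alpha .
\]
If $\kappa^*<1/2$, the same holds with $|\hat\theta-\theta_n|$ in place of $|\hat\xi-\xi|$.
\end{enumerate}}

\noindent
{\bf Remark 1.} The settings of both parts of Theorem~1 in Beirlant et al.\ (2018) fall under part ii, with the same sequences $k$; see Example~1. Their confidence intervals have length of exact order $k^{-1/2}$. Here $\hat\xi\pm\epsilon k^{-1/2}$ has asymptotic level at least $1-\alpha$ for every $\epsilon$, and $\hat\xi$ does not depend on $\epsilon$. Like their estimator of $B_\eta$, our algorithm uses observations below $X_{n-k,n}$. The limit is no longer normal: every weak limit point of $\sqrt k(\hat\xi-\xi)$ has an atom of mass at least $1-\alpha$ at 0. The level $\alpha$ is arbitrary but fixed, and we do not claim that $\hat\xi-\xi=o_p(k^{-1/2})$.

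\vspace{0.2cm}\noindent
{\bf Remark 2.} No recurrence of the second order term is assumed. Compactness alone ensures that its shape at level $k$ has nearly occurred at some much lower threshold, where it can be read off with negligible relative error. The algorithm does not have to identify that threshold, because it keeps every candidate that fits. The value $1/2$ comes from the sampling error at rank $ke^{-y}$, which is of order $k^{-1/2}e^{y/2}$.

\vspace{0.3cm}
We now turn to the converse. Call a distribution satisfying $(\cC)$ \emph{smooth} if \eqref{dens} holds with an infinitely differentiable $r$ such that $r^{(i)}(s)=O(d(s))$ for each $i\ge0$. Let $\cD(F)$ be the set of non-negative multiples of the locally uniform limits of $r(s_n+\cdot)/d(s_n)$, $s_n\to\infty$. The profiles of $F$ are then the functions $\bar f$ with $f\in\cD(F)$. Let $\cF(F)$ be the class of smooth distributions $G$ with index $\xi_G>-1/2$ and $\cD(G)\subset\cD(F)$. These are the tails that show no second order behaviour beyond that of $F$.

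\vspace{0.3cm}\noindent
{\bf Theorem 2} {\it Let $F$ be smooth, with $\xi>-1/2$ and $\kappa\ne1/2$, and let $K>0$. The following are equivalent.
\begin{enumerate}
\item[i.] There are estimators $T_{n,k}$, depending on the sample and on $k$, such that
\[
\liminf_{n\to\infty}\PP_G\left(\sqrt k\,|T_{n,k}-\xi_G|\le K\right)>2/3
\]
for every $G\in\cF(F)$ and every sequence $k$ that is admissible for $G$.
\item[ii.] $\kappa<1/2$.
\end{enumerate}}

\noindent
{\bf Remark 3.} The estimators in Theorem~2.i may use knowledge of $\cD(F)$, which algorithm $(A_{\cC})$ does not need. Since $K$ is arbitrary, there is no intermediate case away from $\kappa=1/2$: either every constant is attainable in \eqref{free}, or none is. In particular, for $\kappa>1/2$ no estimator has centred normal limits with variances bounded over $\cF(F)$ and over the admissible sequences. The confidence region of Theorem~1.i remains valid in that case.

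\section{Examples}

If $h\ne0$, then $y\mapsto\bar\ell_h([y-1,y])$ is a non-zero affine function. To prove that $\kappa^*=0$ it therefore suffices to show that no difference of two profiles, evaluated at $[y-1,y]$, equals such a function plus $o(1)$ as $y\to-\infty$.

\vspace{0.2cm}\noindent
{\bf Example 1: second order regular variation.} Assume \eqref{second} with $\rho<0$ and a limit that is not a multiple of $h_\xi$. (For multiples of $h_\xi$ the covariance matrix of Beirlant et al.\ (2018) is undefined.) By Theorems 2.3.3 and 2.3.6 in de Haan and Ferreira (2006), $c=\lim t^{-\xi}a(t)$ exists and is positive, and for some $c'\ne0$
\[
\frac1{A(t)}\left\{\frac{U(tx)-U(t)}{ct^\xi}-h_\xi(x)\right\}\to c'h_{\xi+\rho}(x)
\]
locally uniformly in $x>0$. Together with Potter's bounds this gives $(\cC)$, with $d(s)=|A(e^s)|$ for large $s$. All profiles are multiples of $\bar f$, where $f(y)=e^{\rho y}$. At $[y-1,y]$ a difference of two profiles is a multiple of $e^{\rho y}$, so $\kappa^*=0$.

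In the Pareto-type case Beirlant et al.\ (2018) assume that $\{U(tx)/U(t)-x^\xi\}/A(t)$ has a non-zero limit. The distribution of $\log\max(X,1)$ then satisfies \eqref{second} with index 0 and $a(t)=\xi$. Applied to these logarithms, the estimator $\hat\sigma$ therefore estimates $\xi$ with the accuracy stated in Theorem~1.ii.

\vspace{0.2cm}\noindent
{\bf Example 2: a drifting second order parameter.} In \eqref{dens} let $r(s)=\pm\exp\int_0^s\rho(v)\,dv$, where $\rho_1\le\rho(v)\le\rho_2<0$ and $\rho'(v)\to0$. The function $\rho(v)$ need not converge. With $d=|r|$, every limit has the form $f(y)=\pm e^{\rho y}$ with $\rho\in[\rho_1,\rho_2]$. A difference of two profiles at $[y-1,y]$ either vanishes or grows exponentially. Hence $\kappa^*=0$.

\vspace{0.2cm}\noindent
{\bf Example 3: irregular fluctuations.} Let $r(s)=d(s)\{p(s)+o(1)\}$, where $d(\log t)$ is regularly varying with index $\rho<0$. Let $p$ be bounded and uniformly continuous on $\RR$, with $\inf_s\sup_{[s-M,s]}|p|>0$ for some $M$. Then $(\cC)$ holds. A difference of two profiles is $\bar f$ with $f(y)=e^{\rho y}q(y)$, where $q$ is a linear combination of two limits of translates of $p$. We have $\kappa^*=0$ in each of the following cases.
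\begin{itemize}
\item[(a)] {\it $p$ is piecewise linear, with knots at least one unit apart.} The knots and values are otherwise arbitrary; the values may, for instance, be drawn independently from $[1,2]$.

Suppose that \eqref{res} holds. There are $y_n\to-\infty$ such that $q$ is linear on $[y_n-1/4,y_n]$. Every subinterval of this interval is a difference of two members of $\cJ_\infty$. So the integrals of $e^{\xi z}(f-\ell_h)(y_n+z)$ over all subintervals of $[-1/4,0]$ tend to 0. On $[-1/4,0]$ the function $(f-\ell_h)(y_n+\cdot)$ is a combination of the linearly independent functions $e^{\rho z}$, $ze^{\rho z}$, $z$ and 1, so its four coefficients tend to 0. The last two are $-h_1$ and $-h_1y_n-h_2$. Hence $h=0$, a contradiction.

\item[(b)] {\it The distributional Fourier transform of $p$ vanishes on some open interval, or $p$ is almost periodic.} Either property passes to $q$ and to
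\[
q_1(y)=\int_{-1}^0e^{(\xi+\rho)z}q(y+z)\,dz .
\]
Under \eqref{res}, $q_1$ is not identically 0 and is $O(|y|e^{|\rho|y})$ as $y\to-\infty$. This is impossible for an almost periodic function. In the other case, $\int q_1(y)e^{-zy}\,dy$ is analytic for $0<\mathrm{Re}\,z<|\rho|$, and its distributional boundary value vanishes on a segment of the imaginary axis. By the reflection principle it vanishes identically, again a contradiction.
\end{itemize}

\noindent
{\bf Example 4: every positive value of $\kappa$ occurs.} Fix $\beta>0$. Let $D$ be infinitely differentiable, with $D(y)=y+e^{\beta y}$ for $y\le-1$ and $D(y)=0$ for $y\ge0$. Take
\[
r(s)=e^{-s}+\sum_{j\ge1}e^{-j^2}D(s-j^2),\qquad d(s)=e^{-s}.
\]
This distribution is smooth. The limits of $r(s_n+\cdot)/d(s_n)$ are $f_b(y)=e^{-y}+e^{-b}D(y-b)$ for $b\in\RR$, and $f_\infty(y)=e^{-y}$. Resonance of $\lambda\bar f_b$ and $\lambda'\bar f_{b'}$ requires $\lambda=\lambda'>0$ and $b\ne b'$. Near $-\infty$, the difference $f_b-f_{b'}$ is then an affine function with slope $e^{-b}-e^{-b'}\ne0$, plus a non-zero multiple of $e^{\beta y}$. Hence $\kappa=\kappa^*=\beta$, and both sides of the threshold in Theorem~2 occur.

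\section{Conclusion}

Within model $(\cC)$, a second order limit is needed neither for confidence regions of diameter $O_p(k^{-1/2})$ nor for removing the bias. The bias can be removed whenever $\kappa<1/2$, by one procedure and for every real $\xi$. For smooth tails with $\xi>-1/2$ and $\kappa>1/2$ it cannot be removed throughout $\cF(F)$. The boundary $\kappa=1/2$ and slowly varying second order terms ($\rho=0$) are not covered. The results are asymptotic and pointwise in $F$, an admissible $k$ is taken as given, and we make no claim about finite sample performance.

\section{Appendix}

\noindent{\it Growth of the profiles.}\\
There are $M_0$ and $c_0>0$ such that, for all large $s$,
\begin{equation}
\sup_{J\in\cJ_{M_0}}|R(s+J)|\ge c_0\,d(s).
\label{nondeg}
\end{equation}
Otherwise we could find $s_m\ge2m$ with $\sup_{\cJ_m}|R(s_m+\cdot)|\le d(s_m)/m$, and a limit along this sequence would violate $(\cC_3)$. Let $g$ be the limit of $R(s_n+\cdot)/d(s_n)$. Applying \eqref{nondeg} at $s_n-v$ and using $(\cC_1)$, we obtain
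\begin{equation}
\sup_{J\in\cJ_{M_0}}|g(J-v)|\ge c_0C^{-1}e^{|\rho_2|v},\qquad v\ge0 .
\label{growth}
\end{equation}
Thus every non-zero profile grows exponentially on $\cJ_\infty$, whereas $\bar\ell_h$ grows at most linearly.

\vspace{0.3cm}\noindent{\it Expansion of the log-spacings.}\\
Let $\Gamma_j$ be the partial sums of independent standard exponential variables. We may take $X_{n-j+1,n}=u(\log(\Gamma_{n+1}/\Gamma_j))$. Then $\hat u(y)=u(L+y+\zeta_n(y))$, with
\[
\zeta_n(y)=\log\frac{\Gamma_{n+1}}n-\log\frac{\Gamma_{\lceil ke^{-y}\rceil}}{ke^{-y}} .
\]
The first term is $O_p(n^{-1/2})$. By Donsker's theorem, $\sqrt k\,\zeta_n(y)$ converges weakly to $-e^yW(e^{-y})$, uniformly on compact subsets of $(-\infty,0]$. The absolute value of the limit is at most $Sw(y)$.

The H\'ajek--R\'enyi inequality with weights $c_j=j^{-1/2}\{2+\log(j/k)\}^{-1}$ gives
\[
\PP\Big(\sup_{j\ge k}c_j|\Gamma_j-j|>b\Big)\le b^{-2}\Big(kc_k^2+\sum_{j>k}c_j^2\Big)\le b^{-2}.
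\]
Also $n^{-1/2}\le k^{-1/2}e^{y/2}$ for $y\ge-L$. Hence the events
\[
E_n(b)=\left\{\sqrt k\,|\zeta_n(y)|\le b\,w(y)\mbox{ for all }y\in[-L,0]\right\}
\]
satisfy $\lim_{b\to\infty}\liminf_n\PP(E_n(b))=1$. In the proof of Theorem~1, all $O$ and $o$ terms are uniform on $E_n(b)$ for fixed $b$.

For $J=[y,y']\in\cJ_L$ put $J^\sharp=[y+\zeta_n(y),\,y'+\zeta_n(y')]$. Its endpoints are within $O(k^{-1/2})$ of those of $J$, and
\begin{equation}
\hat\Lambda(J)=\Lambda_{\theta_n}(J)+N_n(J)+R(L+J^\sharp),\qquad N_n(J)=\Lambda_{\theta_n}(J^\sharp)-\Lambda_{\theta_n}(J).
\label{decomp}
\end{equation}
The absolute values of the derivatives of $\Lambda_{\theta_n}(J)$ in the two endpoints add up to $\xi\coth(\xi|J|/2)$, read as $2/|J|$ for $\xi=0$. This is at most $|\xi|+2/|J|$. Therefore
\begin{equation}
|N_n(J)|\le\{2+|\xi|+o(1)\}\max\{|\zeta_n(y)|,|\zeta_n(y')|\}.
\label{noise}
\end{equation}
By $(\cC_2)$ and admissibility it follows that $\tilde\theta-\theta_n=O(k^{-1/2})$. The derivative of $\Lambda_\theta(J)$ in $\gamma$ lies in $J$, so $\Lambda_{\tilde\theta}-\Lambda_{\theta_n}=O(Lk^{-1/2})$ on $\cJ_L$. Hence
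\[
\hat R_{k_*}(J)=R\left(\log(n/k_*)+J'\right)+O(Lk^{-1/2}),
\]
where the endpoints of $J'$ are within $O(k^{-1/2})$ of those of $J$.

Now let $\log(n/k_*)=s_n+o(1)$, with $s_n\to\infty$ and $s_n\le L/2$. Suppose that, along a subsequence,
\begin{equation}
\sqrt k\,d(L)\to\lambda,\qquad \frac{R(L+\cdot)}{d(L)}\to g,\qquad\frac{R(s_n+\cdot)}{d(s_n)}\to g_* .
\label{subseq}
\end{equation}
The limits are continuous and the convergence is locally uniform, so the small displacements of the endpoints have no effect. For $0\le\delta\le L^{-2}$ we obtain
\begin{equation}
\sqrt k\left(\hat\Lambda-\Lambda_{\theta_n}-\delta\hat R_{k_*}\right)=\sqrt k\,N_n+\lambda g-\sqrt k\,\delta\,d(s_n)\{g_*+o(1)\}+o(1),
\label{key}
\end{equation}
uniformly on $\cJ_M$ for each fixed $M$.

\vspace{0.3cm}\noindent{\it Coverage for fixed $M$.}\\
We show that
\begin{equation}
\liminf_{n\to\infty}\PP(\theta_n\in\Theta_M)\ge1-\alpha\qquad\mbox{for every fixed }M .
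\label{cover}
\end{equation}
It suffices to consider a subsequence along which the first two limits in \eqref{subseq} exist. Choose $s_n$ among the earlier values of $L$ along this same subsequence, with repetitions, so that $s_n\to\infty$ and $s_n\le L/2$. Then the third limit in \eqref{subseq} holds with $g_*=g$.

Put $k_*=\lceil ne^{-s_n}\rceil$ and $\delta=d(L)/d(s_n)$. By $(\cC_1)$, $\delta\le Ce^{\rho_2L/2}$, so for large $n$ this pair is allowed in step (iii). The two profile terms in \eqref{key} cancel, and the right-hand side equals $\sqrt kN_n+o_p(1)$. Now use \eqref{noise}, the monotonicity of $w$, the weak convergence of $\sqrt k\zeta_n$ and the consistency of $\tilde\xi$. They show that the probability of \eqref{band} at $\theta=\theta_n$ has lower limit at least $\PP(S<z_\alpha)$. This proves \eqref{cover}.

\vspace{0.3cm}\noindent{\it Size of the regions.}\\
Fix $b$. Along any subsequence take integers $M_n\to\infty$, sample points in $E_n(b)$ and points $\theta_n'\in\Theta_{M_n}$. Put $h_n=\sqrt k(\theta_n'-\theta_n)$. We claim that $h_n$ is bounded, and that every non-zero limit point of $h_n$ is the offset of a resonance at all rates $\beta<1/2$.

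Let $(k_*,\delta)$ be a pair for which $\theta'_n$ satisfies \eqref{band}. Put $s_n=\log(n/k_*)\ge2M_n$ and $\lambda_n'=\sqrt k\,\delta\,d(s_n)$. After passing to a further subsequence we may assume \eqref{subseq}. By \eqref{band}, \eqref{noise} and \eqref{key}, for each fixed $J\in\cJ_\infty$,
\begin{equation}
\left|\lambda g(J)-\lambda_n'\{g_*(J)+o(1)\}-\sqrt k\,(\Lambda_{\theta_n'}-\Lambda_{\theta_n})(J)\right|\le b'w(J)+o(1),
\label{limband}
\end{equation}
where $b'=(2+|\xi|)(z_\alpha+b)$ does not depend on $J$.

We have $\lambda'_n/\sqrt k\to0$. Dividing \eqref{limband} by $\sqrt k$ and taking $J=[-1,0]$ and $J=[-2,-1]$ shows that $\theta_n'-\theta_n\to0$. Consequently
\[
\sqrt k\,(\Lambda_{\theta_n'}-\Lambda_{\theta_n})(J)=\bar\ell_{h_n}(J)+o(|h_n|).
\]
Suppose that $\lambda_n'+|h_n|\to\infty$ along a subsequence. Dividing \eqref{limband} by this quantity and passing to a limit gives $\lambda''g_*+\bar\ell_h=0$ on $\cJ_\infty$, with $\lambda''\ge0$ and $\lambda''+|h|=1$. By \eqref{growth} we must have $\lambda''=0$. Then $\bar\ell_h=0$ and so $h=0$, a contradiction.

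Thus $(\lambda'_n,h_n)$ is bounded. Every limit point $(\lambda',h)$ satisfies
\[
|\lambda g-\lambda'g_*-\bar\ell_h|\le b'w\quad\mbox{on }\cJ_\infty .
\]
Since $w(y)=O(e^{\beta y})$ on $(-\infty,0]$ for every $\beta<1/2$, the claim follows.

\vspace{0.3cm}\noindent{\it Proof of Theorem 1.}\\
Fix $b$. There is an $M_1$ such that, for all large $n$ and on $E_n(b)$,
\begin{equation}
\sqrt k\,|\theta-\theta_n|\le M_1/2\qquad\mbox{for all }\theta\in\Theta_{M_1}.
\label{bounded}
\end{equation}
Otherwise we would obtain a sequence as in the claim with $|h_n|>M_n/2\to\infty$. As the regions decrease, \eqref{bounded} remains true when $M_1$ is increased. Let $b_1$ be a bound for $\sqrt k|\tilde\theta-\theta_n|$ on $E_n(b)$.

On $E_n(b)$, \eqref{bounded} gives $\tilde M\le M_1$. Hence $\mathrm{diam}\,\Theta_{\tilde M}\le M_1/\sqrt k$ and $\Theta_{\tilde M}\supset\Theta_{M_1}$. Moreover, either $\hat\theta\in\Theta_{M_1}$ or $|\hat\theta-\tilde\theta|\le M_1/\sqrt k$, so $\sqrt k|\hat\theta-\theta_n|\le M_1+b_1$. Part i follows from \eqref{cover} on letting $b\to\infty$.

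Now let $\kappa<1/2$ and $\epsilon>0$. In the claim, the first coordinate of $h_n$ must tend to 0. By the same argument by contradiction, we can increase $M_1$ so that, for large $n$ and on $E_n(b)$, every $(\gamma,\mu)\in\Theta_{M_1}$ satisfies $\sqrt k|\gamma-\xi|\le\epsilon$.

Take an integer $M_2\ge M_1+b_1$. On $E_n(b)\cap\{\theta_n\in\Theta_{M_2}\}$ we have $\hat M\ge M_2$. The point chosen in step (v) then lies in $\Theta_{M_1}$. It is within $\hat M/\sqrt k$ of $\tilde\theta$, so it is retained, and $\sqrt k|\hat\xi-\xi|\le\epsilon$. Applying \eqref{cover} to $M_2$ and letting $b\to\infty$ proves the first statement of part ii. If $\kappa^*<1/2$, then $h_n\to0$ in the claim, and the same argument applies to both coordinates. \hfill$\Box$

\vspace{0.3cm}\noindent{\it Resonance for smooth tails.}\\
Let $F$ be smooth. The convergence that defines $\cD(F)$ then holds for all derivatives, by the Arzel\`a--Ascoli theorem. By $(\cC_1)$, every $f\in\cD(F)$ satisfies $f^{(i)}(y)=O(e^{\rho_1y})$ on $(-\infty,0]$.

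Let $f_1,f_2\in\cD(F)$ and $\Delta=f_2+\ell_h-f_1$. If $\Delta(y)=O(e^{\beta y})$ on $(-\infty,0]$, then \eqref{res} holds for $\bar f_1,\bar f_2$. Conversely, assume \eqref{res} and put
\[
I_y(v)=\int_{y-v}^ye^{\xi(z-y)}\Delta(z)\,dz,\qquad1\le v\le2,\quad y\le0 .
\]
In the supremum norm on $[1,2]$ we have $\|I_y\|=O(e^{\beta y})$, and $\|I_y^{(N)}\|=O(e^{\rho_1y})$ for every $N$. We use the Landau--Kolmogorov inequality
\[
\|I^{(i)}\|\le C_N\left(\|I\|+\|I\|^{1-i/N}\|I^{(N)}\|^{i/N}\right),\qquad i<N,
\]
with $N$ large. Since $I_y'(v)=e^{-\xi v}\Delta(y-v)$, it gives
\begin{equation}
\Delta^{(i)}(y)=O(e^{\beta'y})\mbox{ on }(-\infty,0],\qquad\mbox{for all }i\ge0\mbox{ and }\beta'<\beta .
\label{smoothres}
\end{equation}
So $\kappa$ is determined by $\cD(F)$ alone, and $\kappa(G)\le\kappa(F)$ for $G\in\cF(F)$. Theorem~1 with $\alpha<1/3$ now shows that ii implies i in Theorem~2.

\vspace{0.3cm}\noindent{\it Proof of the lower bound in Theorem 2.}\\
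Let $\kappa>1/2$, and suppose that estimators as in part i exist. We repeatedly cut the tail where it shows one of two resonating profiles and continue it with the other. This produces a member of $\cF(F)$ at which the estimators fail.

By \eqref{smoothres} there are $f_1,f_2\in\cD(F)$, an offset with $h_1\ne0$ and a rate $\beta>1/2$ such that $\Delta=f_2+\ell_h-f_1$ and all its derivatives are $O(e^{\beta y})$ on $(-\infty,0]$. By \eqref{growth} neither $f_1$ nor $f_2$ is zero. Hence
\[
f_i=\lim_{m\to\infty}\lambda_i\,r(s_{i,m}+\cdot)/d(s_{i,m}),\qquad\lambda_i>0,\quad s_{i,m}\to\infty .
\]
Choose $\max(0,-\xi)<\nu<\nu'<1/2$ and put $\omega(y)=\min(e^{\beta y},e^{\nu'y})$. Then
\begin{equation}
\int_{\RR}e^{-y}\omega^2(y)\,dy<\infty,\qquad\int_{-\infty}^ye^{\nu(y-z)}\omega(z)\,dz\le\frac{\omega(y)}{\nu'-\nu}.
\label{omega}
\end{equation}
A small constant $\eta>0$ will be fixed in Step 2. Below, $C$ denotes constants that depend neither on $\eta$ nor on the stage $j$.

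\vspace{0.2cm}\noindent
{\it Step 1: the construction.} An infinitely differentiable function $\phi$ on $[0,\infty)$ defines a distribution through $u(s)=\int_0^se^{\phi(v)}dv$. Its hazard rate at the point $u(s)$ is $e^{-\phi(s)}$. After extending $r$ smoothly to $[0,\infty)$, start from $\phi_0=a_0+r_0$, where $a_0(s)=\log c+\xi s$, $r_0=r$ and $d_0=d$.

At stage $j$ we construct a function $\phi_j$, with distribution $G_j$, that equals $a_j+r_j$ for large $s$. Here $a_j$ is affine with slope $\xi_j>-\nu$, and
\[
r_j=\gamma_j\,r(\cdot+t_j),\qquad d_j=\gamma_j\,d(\cdot+t_j)
\]
for some $\gamma_j>0$ and $t_j\in\RR$. In particular $G_j\in\cF(F)$.

Given stage $j-1$, take a large $m$ and put $x_j=s_{1,m}-t_{j-1}$ and $\varepsilon_j=d_{j-1}(x_j)/\lambda_1$. Writing $s=x_j+y$, define
\[
r_j(s)=\varepsilon_j\lambda_2\frac{r(s_{2,m}+y)}{d(s_{2,m})},\qquad a_j(s)=a_{j-1}(s)+\varepsilon_j\ell_h(y),
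\]
so that $d_j(x_j)=\lambda_2\varepsilon_j$. As $m\to\infty$, the function
\[
\Delta_j(y)=\varepsilon_j^{-1}(a_j+r_j-a_{j-1}-r_{j-1})(x_j+y)
\]
converges to $\Delta$ locally uniformly, together with all its derivatives. Fix an infinitely differentiable $\chi:\RR\to[0,1]$ that equals 0 on $(-\infty,-1]$ and 1 on $[0,\infty)$. Put
\[
\phi_j(s)=\phi_{j-1}(s)+\varepsilon_j\chi(y+j)\Delta_j(y),\qquad
n_j=\left\lceil\frac{\eta^2e^{x_j}}{\varepsilon_j^2}\right\rceil,\qquad
k_j=\left\lceil\frac{9K^2}{h_1^2\varepsilon_j^2}\right\rceil .
\]
For large $m$, $\phi_j=\phi_{j-1}$ on $[0,x_j-j-1]$ and $\phi_j=a_j+r_j$ on $[x_j-j,\infty)$.

Let $n_0=1$ and $\varepsilon_0=(\xi+\nu)/(2|h_1|)$. We choose $m$ so that the following hold.
\begin{itemize}
\item[(a)] $x_j\ge2\log n_{j-1}+3j$, \ $s_{2,m}\ge3j$, \ $\varepsilon_j\le\eta$ \ and \ $\varepsilon_j(1+x_j)\le\varepsilon_{j-1}/2$.
\item[(b)] $|\Delta_j^{(i)}-\Delta^{(i)}|\le\omega$ on $[-2j,0]$, for $0\le i\le j$.
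\item[(c)] $\PP_{G_{j-1}}\big(\sqrt{k_j}\,|T_{n_j,k_j}-\xi_{j-1}|\le K\big)>2/3$.
\item[(d)] For every $G$ whose function $\phi$ agrees with $\phi_j$ on $[0,2\log n_j]$, samples of size $n_j$ from $G$ and from $G_{j-1}$ are within $1/4$ in total variation.
\end{itemize}
Conditions (a) and (b) hold for large $m$, by $(\cC_1)$ and the convergence of $\Delta_j$. Condition (a) implies $|\xi_j-\xi|\le(\xi+\nu)/2$ and $\log n_j\ge x_j$.

For (c), note that $\log(n_j/k_j)=x_j+O(1)$ and $\sqrt{k_j}\,d_{j-1}(x_j)=O(1)$ as $m\to\infty$. Along a subsequence of values of $m$, the pairs $(n_j,k_j)$ are therefore part of a sequence that is admissible for $G_{j-1}$. So (c) holds for arbitrarily large $m$, by the assumption on $T_{n,k}$.

\vspace{0.2cm}\noindent
{\it Step 2: condition (d) holds for all large $m$.} For $y\ge0$, $(\cC_1)$ gives $|\Delta_j(y)|\le C(1+y)$. Together with (b), this gives
\[
|\phi_j(s)-\phi_{j-1}(s)|\le C\varepsilon_j\omega(y)\qquad\mbox{for all }s=x_j+y\ge0 .
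\]
Put $s^*=\log n_j+\log\log(1/\varepsilon_j)$, which is at most $2\log n_j$ for large $m$. For $s\le s^*$ we have $\varepsilon_j\omega(y)\le\varepsilon_j^{1-2\nu'+o(1)}\to0$. For large $m$ we also have $-\nu\le\phi_{j-1}'\le C$ on $[x_j-j-2,\infty)$. Let $u_j$ be the function $u$ of $G_j$. By \eqref{omega},
\[
|u_j(s)-u_{j-1}(s)|\le C\varepsilon_je^{\phi_{j-1}(s)}\int_{-\infty}^ye^{\nu(y-z)}\omega(z)\,dz\le C\varepsilon_j\omega(y)\,u_{j-1}'(s),\qquad s\le s^* .
\]
Hence $u_j(s)=u_{j-1}(s')$ for some $s'$ with $|s'-s|\le C\varepsilon_j\omega(y)$, and $s'=s$ when $s\le x_j-j-1$. At this point the logarithm of the ratio of the two hazard rates is $\psi(s)=\phi_j(s)-\phi_{j-1}(s')$, and $|\psi(s)|\le C\varepsilon_j\omega(y)$.

Censor the observations at $u_j(s^*)$. The Kullback--Leibler divergence of the censored sample under $G_j$, or equally under $G$, from the censored sample under $G_{j-1}$ is
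\[
n_j\int_0^{s^*}e^{-s}\left(e^{\psi(s)}-1-\psi(s)\right)ds\le Cn_j\varepsilon_j^2e^{-x_j}\int_{\RR}e^{-y}\omega^2(y)\,dy\le C\eta^2 .
\]
Under each of these laws, the probability that some observation is censored is $O(n_je^{-s^*})$, which tends to 0 as $m\to\infty$. By Pinsker's inequality, the total variation distance in (d) is at most $C\eta+o(1)$. We fix $\eta$ so that $C\eta\le1/5$.

\vspace{0.2cm}\noindent
{\it Step 3: the limit belongs to $\cF(F)$.} By (a), the functions $\phi_j$ are eventually equal on each bounded set. Let $\phi_\infty$ be their limit and $G$ its distribution. Again by (a), $a_j$ converges to an affine function $a_\infty$ with slope
\[
\xi_G=\xi+h_1\sum_{j\ge1}\varepsilon_j>-\nu .
\]
Put $r_\infty=\phi_\infty-a_\infty$ and $H_j=[x_j-2j,\ x_{j+1}-j/2]$. We show that, for each $i\ge0$,
\begin{equation}
\sup_{H_j}\,|(r_\infty-r_j)^{(i)}|/d_j\to0,\qquad j\to\infty .
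\label{copy}
\end{equation}
Write $r_\infty-r_j=(\phi_\infty-a_j-r_j)-(a_\infty-a_j)$.

On $[x_j-2j,x_j-j]$ the first bracket equals $\varepsilon_j\{\chi(y+j)-1\}\Delta_j(y)$. By (b), it and its derivatives are $O(\varepsilon_j)$ there, while $d_j\ge C^{-1}\varepsilon_je^{|\rho_2|j}$. The first bracket vanishes on $[x_j-j,\,x_{j+1}-j-2]$. On the rest of $H_j$, it and its derivatives are $O(\varepsilon_{j+1})$, by (b) at stage $j+1$.

By (a), the second bracket and its slope are at most $C\varepsilon_{j+1}(1+x_{j+1}-s)$ in absolute value on $H_j$. Finally, on $H_j$ we have
\[
d_j(s)\ge C^{-1}\varepsilon_{j+1}e^{|\rho_2|(x_{j+1}-s)}\qquad\mbox{and}\qquad x_{j+1}-s\ge j/2 .
\]
These bounds prove \eqref{copy}.

Put $z_0=0$ and $z_j=x_j-j$, and let $d_\infty=d_j$ on $[z_j,z_{j+1})$. By \eqref{nondeg} and smoothness, $\sup_{[s-M_0,s]}|r|$ is of exact order $d(s)$. For large $j$ the interval $[z_j-M_0,z_j]$ lies in both $H_{j-1}$ and $H_j$. So by \eqref{copy}, both $d_{j-1}(z_j)$ and $d_j(z_j)$ are of exact order $\sup_{[z_j-M_0,z_j]}|r_\infty|$. The jumps of $\log d_\infty$ caused by the change from $d_{j-1}$ to $d_j$ are therefore bounded. Since $z_{j+1}-z_j\to\infty$, the function $d_\infty$ satisfies $(\cC_1)$ with exponents $2\rho_1$ and $\rho_2/2$.

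Any window of fixed length around a point of $[z_j,z_{j+1})$ lies in $H_j$ for large $j$. By \eqref{copy} and the condition $s_{2,m}\ge3j$, we have $r_\infty^{(i)}=O(d_\infty)$, and every limit of $r_\infty(s_n+\cdot)/d_\infty(s_n)$ is also a limit of $r(s_n'+\cdot)/d(s_n')$ for some $s_n'\to\infty$. By \eqref{growth}, no such limit vanishes on $(-\infty,-1]$. Hence $G$ satisfies $(\cC)$, is smooth, and belongs to $\cF(F)$.

\vspace{0.2cm}\noindent
{\it Step 4: the contradiction.} We have $\log(n_j/k_j)=x_j+O(1)$ and $\sqrt{k_j}\,d_\infty(x_j)=\sqrt{k_j}\,\lambda_2\varepsilon_j=O(1)$. So the pairs $(n_j,k_j)$ are part of a sequence that is admissible for $G$. By (a), $\phi_\infty=\phi_j$ on $[0,2\log n_j]$. Conditions (c) and (d) then give
\[
\PP_G\left(\sqrt{k_j}\,|T_{n_j,k_j}-\xi_{j-1}|\le K\right)>\frac23-\frac14=\frac5{12}.
\]
But $\sqrt{k_j}\,|\xi_G-\xi_{j-1}|\ge\sqrt{k_j}\,|h_1|\varepsilon_j\ge3K$. Therefore
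\[
\PP_G\left(\sqrt{k_j}\,|T_{n_j,k_j}-\xi_G|\le K\right)<\frac7{12}<\frac23\qquad\mbox{for every }j,
\]
which contradicts part i. \hfill$\Box$

\end{document}
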